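# Bounded Mind Changes from Positive and Complete Data: The Exact Cost of Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider indexed families of recursive languages that are inferable with $n$ mind changes from positive data and with $m$ mind changes from complete data, where $1\le m\le n$. Mukouchi characterized each of these properties by bounded finite tell-tales, assuming that equivalence of indices is decidable. We show that, for $m<n$, there is such a family of regular languages for which no indexing provides the tell-tales for both bounds. The obstacle is that two machines which must agree on their final guess need more mind changes than two independent machines. We determine exactly which pairs of bounds can always be attained under agreement, and we show that the answer is the same for decidable equivalence and for tell-tales. If a bound $m<n$ for complete data is to be kept, the worst-case bound for positive data is exactly $(m+1)(2n-m)/2$. Thus retaining an advantage of one mind change for complete data can raise the bound for positive data from $n$ to $n(n+1)/2$.

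## 1. Introduction

In identification in the limit, due to Gold [5], a machine reads examples of an unknown language and may revise its guess finitely often. The examples are either positive data or complete data. Angluin [2] characterized the indexed families that are inferable from positive data by means of finite tell-tales. The number of revisions, or mind changes, is a standard measure of the cost of inference; see Case and Smith [4].

Mukouchi [12] refined tell-tales so that they count mind changes. He obtained two parallel characterizations, one for each kind of data. Both assume that equivalence of indices is decidable.

Lange and Zeugmann [8, 9] gave other characterizations, in terms of recursively generable finite sets, and settled a question left by Mukouchi. They also showed that reindexing a family can save mind changes. Lange [7] showed that adding languages to the hypothesis space can save still more. Jain and Stephan [6] studied learning in one-one numberings of the recursively enumerable sets. Blum and Blum [3] introduced order independence, which asks a single machine to reach the same final guess on all presentations of its target.

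In these works a hypothesis space is chosen to suit one machine. Mukouchi's two theorems raise a further question: can a family be reindexed so that both theorems apply to it, with its bounds unchanged? With decidable equivalence, the machines for the two kinds of data can be made to end on the same index. So we also ask what this agreement costs. To our knowledge, neither question has been studied before.

In this paper, we answer both questions exactly. Suppose that a family is inferable with $n$ mind changes from positive data and with $m$ from complete data, where $1\le m\le n$. We look for new bounds, $a$ for positive data and $b$ for complete data, under any one of the following requirements:

- a common indexing with decidable equivalence;
- a common indexing with both kinds of Mukouchi's tell-tales;
- two machines that agree on their final guess, in any hypothesis space.

In each case, the pair $(a,b)$ is attainable for all such families if and only if $b\ge m$ and $a\ge A(n,m,b)$. Here $A(n,m,b)=n$ for $b\ge n$. For $m\le b<n$ we put $k=b-m+1$ and

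$$
A(n,m,b)=\min\left\{\sum_{i=1}^{k-1}t_i^2+\frac{t_k(t_k+1)}2+(n-b-1)t_k\right\},\tag{1}
$$

where the minimum is over the integers $1\le t_1\le\dots\le t_k$ with $t_1+\dots+t_k=b+1$. In this range, $A(n,m,b)$ exceeds $n$ and has order $n(b+1)/(b-m+1)$.

The reason for the loss is as follows. A language on which the two machines agree may later turn out to have a close variant in the family. The common guess can denote only one of the two languages. The machine for positive data needs it to denote the smaller one, while the machine for complete data may need the larger one. Deciding when to favor each machine leads to a scheduling problem with deadlines.

Section 2 fixes the definitions and recalls Mukouchi's theorems. Section 3 solves the scheduling problem. Section 4 turns a solution of it into a reindexing and two agreeing machines. Section 5 constructs a family on which nothing better is possible, and derives the main theorem.

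## 2. Preliminaries

Let $N=\{0,1,2,\dots\}$. A *language* is a nonempty subset of an infinite recursively enumerable set $U$, which we identify with $N$ when convenient.

**Definition 2.1.** An *indexed family* is a sequence $\Gamma=L_0,L_1,\dots$ of languages such that $x\in L_i$ is decidable in $x$ and $i$. We write $[\Gamma]$ for the class of its languages. An indexed family $\Delta$ is a *reindexing* of $\Gamma$ if $[\Delta]=[\Gamma]$. The family $\Gamma$ has *decidable equivalence* if $L_i=L_j$ is decidable in $i$ and $j$.

**Definition 2.2.** A *positive presentation* of $L$ is an infinite sequence listing exactly the elements of $L$. A *complete presentation* lists all elements of $U$, each labelled by its membership in $L$.

An $IM_n$ is an effective procedure that reads a presentation and produces at most $n+1$ guesses. We write $\Gamma\in EX\text{-}TXT_n$ if some $IM_n$, on every positive presentation of every $L\in[\Gamma]$, has a last guess $g$ with $L_g=L$. The notation $\Gamma\in EX\text{-}INF_n$ refers in the same way to complete presentations.

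A *sample* is a pair $E=\langle E^+,E^-\rangle$ of explicitly given finite subsets of $U$. It is *positive* if $E^-=\emptyset$. It *fits* $L$ if $E^+\subseteq L$ and $E^-\cap L=\emptyset$. A tuple whose first entry is a sample fits $L$ if that sample does.

We state Mukouchi's condition in the uniform form in which his proofs produce and use it.

**Definition 2.3** (Mukouchi [12]). A $PFT_a$ of $\Gamma$ is *recurrently constructible* if there is a partial computable function $Ft(\alpha,i)$, for $0\le\alpha\le a$, whose values are samples and which satisfies the following.

1. $Ft(a,i)$ is defined for all $i$.
2. $Ft(\alpha,i)$ fits $L_i$ whenever it is defined.
3. If $Ft(\alpha,i)$ fits $L_j$ and $L_j\ne L_i$, then $\alpha>0$ and $Ft(\alpha-1,j)$ is defined.

An $FT_a$ of $\Gamma$ is recurrently constructible if this can be done with positive samples.

**Theorem 2.1** (Mukouchi [12, Theorems 3.5 and 4.1]). *Let $\Gamma$ have decidable equivalence. Then $\Gamma\in EX\text{-}TXT_a$ if and only if an $FT_a$ of $\Gamma$ is recurrently constructible, and $\Gamma\in EX\text{-}INF_b$ if and only if a $PFT_b$ of $\Gamma$ is recurrently constructible.*

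**Definition 2.4.** A machine $M$ for positive data and a machine $M'$ for complete data *agree on* a class $\mathcal C$ if there is a one-one map $\nu:\mathcal C\to N$ with the following property. For each $L\in\mathcal C$, the last guess of $M$ on every positive presentation of $L$ is $\nu(L)$, and so is the last guess of $M'$ on every complete presentation of $L$.

No effectiveness is required of $\nu$, so the definition covers every hypothesis space. If two machines infer $\mathcal C$ in one hypothesis space with decidable equivalence, we can make them agree by replacing each guess with the least equivalent index.

We describe a machine by the number of guesses it has left. This device appears in the proof of Lemma 3.3 of [12], and underlies the mind change counters of [1, 10].

**Definition 2.5.** A *record* of an $IM_n$ $M$ is a triple $(E,p,g)$ such that, on some finite sequence of data with content $E$, the machine $M$ produces an $(n+1-p)$-th guess and this guess is $g$. We call $p$ the *rank* and $g$ the *index* of the record.

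The records of $M$ are recursively enumerable.

**Lemma 2.2.** *Suppose that $M$ makes a guess on every presentation of $L$ of the kind it reads. Then some record fits $L$. If $(E,p,g)$ has the least rank among the records that fit $L$, then $g$ is the last guess of $M$ on some presentation of $L$.*

**Proof:** The first assertion is clear. For the second, extend the sequence that gives the record to a presentation of $L$. A further guess would give a record of smaller rank that fits $L$. ∎

From now on we assume $1\le m\le n$. Nothing is lost by this. We have $EX\text{-}TXT_n\subseteq EX\text{-}INF_n$, and every family in $EX\text{-}INF_0$ already has decidable equivalence [12, Corollary 2.3].

## 3. A Scheduling Problem

In this section, let $m\le b<n$ and $k=b-m+1$. Put $d_p=\min\{p-1,b\}$ for $1\le p\le n$.

**Definition 3.1.** Let $w=(w_1,\dots,w_n)$ be a vector of positive integers. A set $P\subseteq\{1,\dots,n\}$ is *feasible* for $w$ if

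$$\sum_{p'\in P,\ p'\le p}w_{p'}\le d_p\qquad\text{for all }p\in P.$$

The vector $w$ is *blocking* if no feasible set has $k$ elements.

Subsets of feasible sets are feasible. If job $p$ has length $w_p$ and deadline $d_p$, the feasible sets are the sets of jobs that one processor can finish on time, as in Moore [11]. Our task is to choose the lengths.

**Lemma 3.1.** *The least value of $w_1+\dots+w_n$ over all blocking vectors is $A(n,m,b)$.*

**Proof:** Let $t=(t_1,\dots,t_k)$ be a nondecreasing sequence of positive integers. Put $t_0=T_0=0$ and $T_i=t_1+\dots+t_i$. For $p\ge1$ define

$$
W_t(p)=\begin{cases}\max\{t_i,\ p-T_i\},&\text{if }T_i<p\le T_{i+1}\text{ and }0\le i<k,\\ t_k,&\text{if }p>T_k.\end{cases}
$$

This function is nondecreasing, and $W_t(T_i)=t_i$ for $i\ge1$. Its sum over $T_i<p\le T_{i+1}$ is $\binom{t_i}2+\binom{t_{i+1}+1}2$. Hence, if $T_k=b+1$, then $\sum_{p=1}^nW_t(p)$ is the expression minimized in (1).

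(1) *If $T_k=b+1$, then $W_t$ is blocking.* Suppose that $p_1<\dots<p_k$ form a feasible set, and put $s_i=W_t(p_1)+\dots+W_t(p_i)$, with $s_0=0$. We show $s_i\ge T_i$ by induction.

If $s_i\ge T_i$, then $p_{i+1}>s_{i+1}>T_i$. If we had $p_{i+1}\le T_{i+1}$, then $s_{i+1}\ge T_i+(p_{i+1}-T_i)=p_{i+1}$, which is impossible. So $p_{i+1}>T_{i+1}$, and therefore $W_t(p_{i+1})\ge t_{i+1}$ and $s_{i+1}\ge T_{i+1}$. Finally $s_k\ge b+1$, contrary to feasibility.

(2) *Every blocking vector can be replaced by a nondecreasing blocking vector with the same sum.* Suppose $w_p>w_{p+1}$. Obtain $w'$ by moving one unit from $w_p$ to $w_{p+1}$, and let $P$ be feasible for $w'$.

- If $p\notin P$, then $P$ is feasible for $w$.
- If $p\in P$ and $p+1\notin P$, replace $p$ by $p+1$. The result is feasible for $w$, since $w_{p+1}\le w'_p$ and $d_{p+1}\ge d_p$.
- If both lie in $P$, then $P$ is feasible for $w$. Only the inequality at $p$ needs checking, and its left side is at most $d_{p+1}-w_{p+1}\le d_p$.

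Thus $w'$ is blocking. Each such step increases $\sum_p p\,w_p$, so the process ends.

(3) *If $w$ is nondecreasing and blocking, then $w\ge W_t$ on $\{1,\dots,n\}$ for some $t$ with $T_k\ge b+1$.* Choose jobs greedily, starting with $p_0=0$. Let $p_{i+1}$ be the least $p>p_i$ with $T_i+w_p\le d_p$, and put $t_{i+1}=w_{p_{i+1}}$. The chosen jobs form a feasible set. So the process stops after $l<k$ choices, and $T_l\le b$. Put

$$t_{l+1}=\dots=t_k=\max\{t_l,\ b+1-T_l\}.$$

Then $t$ is nondecreasing and $T_k\ge b+1$.

We have $p_i=T_i+1$ for $1\le i\le l$. Indeed, feasibility gives $p_i\ge T_i+1$. The job $T_i+1$ comes after $p_{i-1}$ by induction. Its length is at most $t_i$ and its deadline is $T_i$, so it meets the greedy condition.

Let $p\le n$, and let $i\le l$ be maximal with $T_i<p$. Then $p\ge p_i$, so $w_p\ge t_i$. Also $w_p\ge\min\{p,b+1\}-T_i$. This is trivial for $p=T_i+1$, and otherwise it holds because $p$ was passed over.

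If $i<l$, then $p\le T_l\le b$, and these inequalities give $w_p\ge W_t(p)$. If $i=l$, they give the same conclusion, because $W_t(p)$ is at most both $\max\{t_l,p-T_l\}$ and $\max\{t_l,b+1-T_l\}$.

(4) *We may take $T_k=b+1$ in (3).* If $T_k>b+1\ge k$, then $t_k\ge2$. Decrease by one the first entry $t_j$ that equals $t_k$. The sequence remains positive and nondecreasing. The value $W_t(p)$ is unchanged for $p<T_j$. For $p\ge T_j$ it had its maximal value $t_k$, so it does not increase. Repeat until $T_k=b+1$.

Step (1) gives one inequality of the lemma, and steps (2)–(4) give the other. ∎

## 4. Agreeing Machines with Bounded Mind Changes

**Lemma 4.1.** *Let $\Gamma\in EX\text{-}TXT_n\cap EX\text{-}INF_m$ and $b\ge m$, and put $a=A(n,m,b)$. Then $\Gamma$ has a reindexing $\Delta$ with decidable equivalence such that $\Delta\in EX\text{-}TXT_a\cap EX\text{-}INF_b$. If $[\Gamma]$ is infinite, $\Delta$ can be taken one-one.*

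**Proof:** If $b<n$, let $w$ be a blocking vector with sum $a$. If $b\ge n$, let $w_1=\dots=w_n=1$. In both cases put $w_0=1$.

Fix an $IM_n$ for positive data and an $IM_m$ for complete data that identify $\Gamma$. Call their records *positive* and *complete*, respectively, and fix an enumeration of each kind. We identify a language with its characteristic sequence.

*Ready strings.* Let $\rho$ be a binary string of length $s$. A record is *visible* at $\rho$ if it is among the first $s$ records of its kind, and its sample involves only numbers below $s$ and is consistent with $\rho$.

The *current* record of each kind at $\rho$ is a visible record of least rank. Among several, we take one that is visible at the shortest prefix of $\rho$, and we break remaining ties by the enumeration. When $\rho$ is extended, the current record therefore changes only if its rank strictly decreases.

Call $\rho$ *ready* if both current records exist and, with $f(\rho)$ the index of the positive one and $g(\rho)$ that of the complete one, $\rho$ is a prefix of both $L_{f(\rho)}$ and $L_{g(\rho)}$. Write $p(\rho)$ and $q(\rho)$ for the respective ranks. Readiness is decidable. Lemma 2.2 gives the following.

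**(a)** For $L\in[\Gamma]$, every sufficiently long prefix $\rho$ of $L$ is ready. Its current records have the least ranks among those that fit $L$, and $L_{f(\rho)}=L_{g(\rho)}=L$.

*Turns.* The ready strings form a forest, in which the parent of a string is its longest ready proper prefix. By recursion on length, we give each ready string one *preferred child*. An edge to any other child is called a *turn*.

Let $u(\rho)$ be the number of turns on the path from the root to $\rho$. Let $j(\rho)$ be the number of these turns whose two ends both have $p$-value $p(\rho)$. We say that $\rho$ *follows the positive record* if

$$u(\rho)+p(\rho)\le b\qquad\text{or}\qquad j(\rho)\ge w_{p(\rho)}-1.\tag{2}$$

In that case put $\Lambda(\rho)=L_{f(\rho)}$. Otherwise $\rho$ *follows the complete record*, and we put $\Lambda(\rho)=L_{g(\rho)}$. The preferred child of $\rho$ is the shortest ready prefix of $\Lambda(\rho)$ that is longer than $\rho$. It exists by (a), and it can be computed.

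**(b)** A turn strictly decreases the rank of the record followed at its starting point.

Otherwise that record is still current at the child. The child is ready, so it is a prefix of $\Lambda(\rho)$, and hence it is the preferred child.

**(c)** No turn starts at a string $\rho$ with $q(\rho)=0$.

By Lemma 2.2, the only language of $[\Gamma]$ that extends $\rho$ is $L_{g(\rho)}$. Every child of $\rho$ is a prefix of some language of $[\Gamma]$, so $\rho$ has only one child.

**(d)** On any path, at most $w_p-1$ turns have $p$-value $p$ at both ends.

By (b), such a turn starts at a string that follows the complete record. By (2), this string has $j(\rho)<w_p-1$.

**(e)** Every path contains at most $b$ turns.

Suppose that $e_1,\dots,e_{b+1}$ are the first $b+1$ turns on a path from a root. Let $e_i$ start at $\rho_i$, so that $u(\rho_i)=i-1$. By (b) and (2), the inequality $u+p\le b$ passes from a string to all its children. It fails after $e_{b+1}$, so it fails at every $\rho_i$. Thus

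$$p(\rho_i)\ge b+2-i\qquad(1\le i\le b+1).\tag{3}$$

Taking $i=1$ gives $b<n$, so $w$ is blocking.

By (c), $q(\rho_{b+1})\ge1$. By (b), at most $m-1$ of $\rho_1,\dots,\rho_b$ follow the complete record. Hence at least $k=b-m+1$ of them follow the positive record. Their $p$-values are distinct by (b), and by (3) they form a subset $P$ of $\{1,\dots,n\}$.

At each of these strings the second alternative of (2) holds. So, for every $p\in P$, at least $w_p$ of the turns $e_1,\dots,e_b$ start at $p$-value $p$. On the other hand, (3) shows that at most $\min\{p-1,b\}=d_p$ of these turns start at a $p$-value that is at most $p$. Therefore $P$ is feasible. Since $|P|\ge k$, this is a contradiction, and (e) follows.

*The reindexing.* A *head* is a root or the endpoint of a turn. For a head $\eta$, let $H_\eta$ be the infinite sequence obtained by starting at $\eta$ and repeatedly passing to the preferred child. The heads form a decidable set, and $H_\eta$ is computable uniformly in $\eta$.

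Along the path that defines $H_\eta$, the positive record is eventually constant. All later strings are prefixes of the language it names, so $H_\eta\in[\Gamma]$.

Conversely, let $L\in[\Gamma]$. Its ready prefixes form an infinite path, which has a last head by (e). We have $H_\eta=L$ exactly when $\eta$ is this last head.

Thus $\eta\mapsto H_\eta$ is a bijection from the heads onto $[\Gamma]$. Listing the heads, with repetitions only if there are finitely many, gives the required family $\Delta$. We use heads as guesses.

*The machines.* The machine for complete data reconstructs longer and longer prefixes of the target and outputs each head it meets. By (e), it makes at most $b+1$ guesses. Its last guess is correct.

The machine for positive data keeps searching for positive records whose samples are contained in the data read so far. It holds one such record and replaces it only when it finds one of smaller rank. While it holds $(E,p,g)$, it also scans the prefixes of $L_g$ in increasing order. For each ready prefix $\rho$ with $p(\rho)=p$, it guesses the last head on the path to $\rho$, unless that is already its guess.

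These prefixes are consecutive on a path. By (d), the machine makes at most $w_p$ guesses while it holds a record of rank $p$. So it makes at most $w_0+\dots+w_n=a+1$ guesses in all.

Eventually it holds a record of least rank among those that fit the target $L$. Then $L_g=L$ by Lemma 2.2, and by (a) its last guess is the last head on the path of $L$. ∎

## 5. A Family on Which the Bounds Are Optimal

We first isolate what tell-tales and agreeing machines have in common.

**Definition 5.1.** A *naming* of a class $\mathcal C$ is a partial map from $N$ onto $\mathcal C$, not necessarily effective. A number mapped to $X$ is a *name* of $X$.

A *system of height $a$* over a naming consists of a recursively enumerable set of triples $(E,\alpha,h)$, where $E$ is a sample and $0\le\alpha\le a$, together with a function $\pi:\mathcal C\to\{0,\dots,a\}$, not necessarily computable. For every $X\in\mathcal C$ we require the following.

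- **(S1)** For every name $h$ of $X$, some triple $(E,\alpha,h)$ with $\alpha\le\pi(X)$ fits $X$.
- **(S2)** If a triple $(E,\alpha,h)$ fits $X$ and $h$ is not a name of $X$, then $\pi(X)<\alpha$.

The system is *positive* if all its samples are positive. An *$(a,b)$-pair* for $\mathcal C$ is a positive system of height $a$ and a system of height $b$ over the same naming.

**Lemma 5.1.** *The class $\mathcal C$ has an $(a,b)$-pair in each of the following cases.*

1. *$\mathcal C\subseteq[\Delta]$ for an indexed family $\Delta$ of which an $FT_a$ and a $PFT_b$ are recurrently constructible.*
2. *An $IM_a$ for positive data and an $IM_b$ for complete data agree on $\mathcal C$.*

**Proof:** In case 1, the names of $X$ are its indices in $\Delta$. For each of the two functions $Ft$, take the triples $(Ft(\alpha,i),\alpha,i)$. Let $\pi(X)$ be the least $\alpha$ such that $Ft(\alpha,j)$ is defined for all indices $j$ of $X$. Then (S1) and (S2) follow from Definition 2.3.

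In case 2, the only name of $X$ is $\nu(X)$. For each machine take its records, and let $\pi(X)$ be the least rank of a record that fits $X$. By Lemma 2.2, every fitting record of that rank has index $\nu(X)$. This gives (S1) and (S2). ∎

We now define the family $\Gamma_{n,m}$. It is built on a computable forest whose nodes are natural numbers.

Each node $v$ has a *level* and a *capacity* $c(v)$. A root has level $n$ and capacity $m$. A node of level $0$ has no children, and any other node $v$ has at most $c(v)$ children. The $i$-th child of $v$ has level one less than $v$ and capacity $c(v)-i+1$.

A *builder* is an effective procedure that is given a root and may issue requests of the form "give $v$ a new child greater than $z$". Here $v$ is its root or a node it has received earlier. After each request it waits until it receives the child. A request is *legal* if the new child would respect the restrictions above.

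Enumerate all builders, and carry out the following stages $s=0,1,2,\dots$

> **Stage $s=2\langle e,y\rangle$.** Make $s$ a root and start a copy of the $e$-th builder on it.
>
> **Stage $s=2\langle x,y\rangle+1$.** If $x<s$ is a root, attend to the copy started on $x$. If this copy is not waiting, run it for one step. If it is waiting on a legal request $(v,z)$ and $s>z$, make $s$ a child of $v$ and return $s$ to it.

Every builder is started on arbitrarily large roots, and every legal request is eventually granted. Whether $s$ is a node is settled at stage $s$, together with its parent, level and capacity. Every child is greater than its parent.

Let $U=\{0,\dots,n\}\times N$. We call $x$ the *time* of the element $(l,x)$. For a root $v$, put $X_v=\{(n,v)\}$. For a child $v'$ of a node $v$ of level $p$, put

$$X_{v'}=X_v\cup\{(p,x)\mid x\ge v'\}\cup\{(p-1,v')\}.$$

If $(l,x)$ is written as the word $0^l1^{x+1}$, each $X_v$ is a regular language. The following facts are immediate.

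- **(X1)** If $v'$ is a child of $v$, then $X_v\subsetneq X_{v'}$. Moreover $X_{v'}$, and the language of every descendant of $v'$, coincides with $X_v$ at all times below $v'$.
- **(X2)** If $v$ has level $p$, the only element of $X_v$ with first coordinate at most $p$ is $(p,v)$. Also $X_v$ contains every $(l,x)$ with $l>p$ and $x\ge v$.
- **(X3)** The least time of an element of $X_v$ is the root above $v$.

In particular, different nodes have different languages.

The indices of $\Gamma_{n,m}$ are the pairs $(v,i)$, where $v$ is a node and $1\le i\le c(v)+1$. They form an infinite decidable set. By induction on the level, define

$$
Y_{v,i}=\begin{cases}Y_{v',1},&\text{if $v$ has an $i$-th child $v'$},\\ X_v,&\text{otherwise.}\end{cases}
$$

To decide whether $(l,x)\in Y_{v,i}$, follow this recursion only through children that are at most $x$, and test membership in the language of the last node reached. This is correct by (X1). Since $Y_{v,c(v)+1}=X_v$, we obtain an indexed family $\Gamma_{n,m}$ whose languages are exactly the $X_v$.

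**Lemma 5.2.** $\Gamma_{n,m}\in EX\text{-}TXT_n\cap EX\text{-}INF_m$.

**Proof:** From positive data, guess $(x,c(x)+1)$ upon reading an element $(l,x)$ such that $x$ is a node of level $l$ and $l$ is smaller than every first coordinate read before. There are at most $n+1$ guesses, and the last one is correct by (X2).

For complete data, let the target be $X_y$. For $s=0,1,\dots$, wait until all elements of time at most $s$ have been labelled. By (X3), the first positive element appears when $s$ is the root above $y$. At that point guess $(s,1)$.

From then on, let $v_s$ be the last node on the path to $y$ that is at most $s$. By (X1) and (X2), it is the time of the element with least first coordinate among the positive elements of time at most $s$. Let $i_s-1$ be the number of children of $v_s$ that are at most $s$. In passing from $s$ to $s+1$ there are three cases.

1. The number $s+1$ is not a child of $v_s$. The pair $(v_s,i_s)$ is unchanged.
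2. It is a child of $v_s$ on the path to $y$. The pair becomes $(s+1,1)$. Neither the language $Y_{v_s,i_s}$ nor the number $c(v_s)-i_s+1$ changes.
3. It is a child of $v_s$ off that path. The pair becomes $(v_s,i_s+1)$, and $c(v_s)-i_s+1$ decreases by one.

The machine guesses the new pair only in case 3. The number $c(v_s)-i_s+1$ starts at $m$ and is never negative, so there are at most $m+1$ guesses. The current guess always denotes $Y_{v_s,i_s}$, which is $X_y$ for all large $s$. ∎

**Lemma 5.3.** *If $[\Gamma_{n,m}]$ has an $(a,b)$-pair, then $b\ge m$ and $a\ge A(n,m,b)$.*

**Proof:** Call the triples of the two systems *positive* and *complete*, and let $\pi$ and $\kappa$ be the respective functions. We extract a vector $w$ from the positive system. We then show that, unless $w$ is blocking, some builder defeats the complete system.

(1) *The vector $w$.* Put $Z(p,z)=\{(l,x)\in U\mid l\ge p,\ x\ge z\}$. For $0\le p\le n$, let $\beta_p(z)$ be the least $\alpha$ for which there is a positive triple $(E,\alpha,h)$ such that

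- $E^+\subseteq Z(p,z)$, and
- $h$ is a name of some $X_v$ with $v$ of level at least $p$.

Such a triple exists, by (S1) applied to a root $v\ge z$. The number $\beta_p(z)$ is nondecreasing in $z$ and at most $a$. So there is a $z_0$ such that, for every $p$, it has a constant value $\beta_p$ for $z\ge z_0$. Put $\beta_{n+1}=a+1$.

For every node $v$ of level $p$ whose root is at least $z_0$, we claim that

$$\beta_p\le\pi(X_v)\le\beta_{p+1}-1.\tag{4}$$

The first inequality follows from (S1), since $X_v\subseteq Z(p,z_0)$. The second is trivial for $p=n$. For $p<n$, take a triple that attains $\beta_{p+1}(v)=\beta_{p+1}$. It fits $X_v$, because $Z(p+1,v)\subseteq X_v$ by (X2). Its third entry names the language of a node of higher level, so it is not a name of $X_v$. Now (S2) gives the second inequality.

Such nodes exist at every level, since some builder requests a chain of first children. Hence $w_p=\beta_{p+1}-\beta_p\ge1$ for $0\le p\le n$. In particular $\beta_1\ge1$, and

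$$w_1+\dots+w_n=a+1-\beta_1\le a.\tag{5}$$

This already proves the lemma when $b\ge n$.

(2) *States.* The builders below use enumerations of the two systems and finitely many constants, including the $\beta_p$. They therefore occur in our enumeration of builders. We consider a copy started on a root that is at least $z_0$.

A *state* is a triple $(v,\alpha,r)$, where $v$ is a node of this copy. A *witness* for the state consists of a positive triple $(E,\alpha',h)$ and a complete triple $(E',r',h)$, with the same $h$, such that both fit $X_v$, $\alpha'\le\alpha$ and $r'\le r$.

If a witness exists, the builder can find one by search. By (S1), a witness exists whenever $\pi(X_v)\le\alpha$ and $\kappa(X_v)\le r$. Conversely, if a witness exists and $v$ has level $p$, then

$$r\ge0\qquad\text{and}\qquad\alpha\ge\beta_p.\tag{6}$$

For the second inequality, use the definition of $\beta_p$ if $h$ is a name of $X_v$. Otherwise use (S2) and (4).

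The builder starts in the state $(\text{root},a,b)$ and always holds a witness for its current state.

(3) *Rounds and skips.* Let the state be $(v,\alpha,r)$, with $v$ of level $p$. Both of the following operations begin by requesting a child $v'$ of $v$ that is greater than all times occurring in $E'$. By (X1), both triples of the witness then fit $X_{v'}$ as well as $X_v$.

In a *round*, the builder searches in parallel for witnesses for

$$(v,\ \alpha-1,\ r-1)\qquad\text{and}\qquad(v',\ \beta_p-1,\ r-1).$$

It adopts the first of these states for which it finds one. We call the first outcome a *stay* and the second a *move*.

The search succeeds, because $h$ cannot name both $X_v$ and $X_{v'}$. If $h$ does not name $X_v$, then (S2) gives $\pi(X_v)<\alpha$ and $\kappa(X_v)<r$. If $h$ does not name $X_{v'}$, then (S2) gives $\kappa(X_{v'})<r$, and (4) gives $\pi(X_{v'})\le\beta_p-1$.

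In a *skip*, the builder searches for a witness for $(v',\beta_p-1,r)$ and adopts that state. This search also succeeds. If $h$ names $X_{v'}$, keep the complete triple, and obtain a positive triple with the same $h$ from (S1) and (4). Otherwise $\kappa(X_{v'})<r$, and (S1) and (4) supply both triples.

We note three consequences.

- **(i)** The number of completed rounds is $b-r$. By (6), it cannot exceed $b$.
- **(ii)** At a node of level $p$ there are at most $w_p-1$ stays. Indeed, $\alpha$ equals $\beta_{p+1}-1$ on arrival, each stay lowers it by one, and (6) applies.
- **(iii)** A request is legal if the current level is positive and fewer than $m$ stays have occurred in total.

For (iii), consider the capacity of the current node minus the number of its children. It starts at $m$, a stay lowers it by one, and moves and skips preserve it.

(4) *We have $b\ge m$.* Otherwise let the builder play $b+1$ rounds. Before each of them there have been at most $b\le m-1$ stays and at most $b\le n-1$ moves. By (iii) all these rounds are completed, contrary to (i).

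(5) *If $m\le b<n$, then $(w_1,\dots,w_n)$ is blocking.* Suppose that $p_1<\dots<p_k$ form a feasible set, where $k=b-m+1$. Put $s_0=0$ and $s_i=w_{p_1}+\dots+w_{p_i}$. Then

$$i\le s_i\le\min\{p_i-1,\ b\}\qquad(1\le i\le k).$$

The builder runs phases $i=k,k-1,\dots,1$, and then plays rounds forever.

> **Phase $i$.** Play rounds until a move occurs, and then end the phase. If a round of this phase is about to be played with $r=s_i$, first skip down to level $p_i$, unless already at that level.

We show by induction that, at the start of phase $i$, exactly $k-i$ moves have occurred, $r\ge s_i$, and the level is at least $\max\{p_i,r+1\}$. This holds for $i=k$, since then $r=b$ and the level is $n\ge b+1$.

During phase $i$ the level stays at least $r+1$. A round lowers $r$ by one and the level by at most one, and the skips end at level $p_i\ge s_i+1=r+1$.

If the phase reaches a round with $r=s_i$, then by (ii) it ends within $w_{p_i}$ rounds, counting that one. So, before every request of the phase,

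$$r\ge s_i-w_{p_i}+1=s_{i-1}+1\ge i.$$

The number of stays so far is therefore

$$b-r-(k-i)\le b-k=m-1.$$

By (iii), all requests of the phase are legal. After its final move we have $r\ge s_{i-1}$, and the level is at least $\max\{p_i-1,r+1\}$. Since $p_i-1\ge p_{i-1}$ for $i>1$, the induction is complete.

After phase 1, at least $k$ moves have occurred. Before each further round, the number of stays is at most $b-r-k\le m-1$, and the level is at least $r+1\ge1$. Thus every further round is legal and is completed. This contradicts (i).

So $w$ is blocking. Lemma 3.1 and inequality (5) now give $a\ge A(n,m,b)$. ∎

Lemmas 4.1 and 5.1–5.3 combine into our main result.

**Theorem 5.4.** *Let $1\le m\le n$ and $a,b\ge0$. The following statements are equivalent.*

1. *$b\ge m$ and $a\ge A(n,m,b)$.*
2. *Every $\Gamma\in EX\text{-}TXT_n\cap EX\text{-}INF_m$ has a reindexing with decidable equivalence that lies in $EX\text{-}TXT_a\cap EX\text{-}INF_b$.*
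3. *Every such $\Gamma$ has a reindexing of which an $FT_a$ and a $PFT_b$ are both recurrently constructible.*
4. *For every such $\Gamma$, some $IM_a$ for positive data and some $IM_b$ for complete data agree on $[\Gamma]$.*

*Whenever statement 1 fails, the family $\Gamma_{n,m}$ of regular languages is a counterexample to each of 2, 3 and 4. It remains a counterexample to 2 and 3 if the new indexing may contain additional languages.*

**Proof:** Lemma 4.1 shows that 1 implies 2. Statement 2 implies 3 by Theorem 2.1, and it implies 4 by the remark after Definition 2.4.

By Lemma 5.2, the family $\Gamma_{n,m}$ lies in $EX\text{-}TXT_n\cap EX\text{-}INF_m$. Suppose it satisfies the conclusion of 2, 3 or 4, possibly with additional languages. By the same remark and Lemma 5.1, the class $[\Gamma_{n,m}]$ then has an $(a,b)$-pair. Lemma 5.3 gives 1. ∎

**Corollary 5.5.** *Let $1\le m\le b<n$ and $k=b-m+1$. Then*

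$$\max\left\{n+1,\ \frac{n(b+1)}{2k}\right\}\le A(n,m,b)\le n\left\lceil\frac{b+1}{k}\right\rceil .$$

*Moreover,*

$$A(n,m,m)=\frac{(m+1)(2n-m)}2\qquad\text{and}\qquad A(n,1,b)=2n-b.$$

**Proof:** Since $b+1>k$, we have $t_k\ge2$ in (1). So the expression there is at least $\sum t_i+1+(n-b-1)=n+1$.

Next, $\sum t_i^2\ge(b+1)^2/k$ and $t_k\ge(b+1)/k$, which gives the other lower bound. The expression is at most $nt_k$, and a partition into nearly equal parts gives the upper bound.

For $b=m$ the only partition is $(m+1)$. For $m=1$ it is $(1,\dots,1,2)$. Substituting these gives the two formulas. ∎

**Example 5.1.** Let $n\ge2$ and $m=n-1$. The family $\Gamma_{n,n-1}$ is inferable with $n$ mind changes from positive data and with $n-1$ from complete data. By Lemma 4.1, it has a one-one reindexing that keeps the first bound, and another that keeps the second. However, every indexing with decidable equivalence that keeps the second bound needs at least $n(n+1)/2$ mind changes from positive data, and some such indexing attains this number.

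**Example 5.2.** For $n=5$, the values of $A(5,m,b)$ are as follows.

| | $b=1$ | $b=2$ | $b=3$ | $b=4$ | $b\ge5$ |
|---|---|---|---|---|---|
| $m=1$ | 9 | 8 | 7 | 6 | 5 |
| $m=2$ | – | 12 | 9 | 8 | 5 |
| $m=3$ | – | – | 14 | 10 | 5 |
| $m=4$ | – | – | – | 15 | 5 |

## 6. Concluding Remarks

We have determined how far Mukouchi's two characterizations can be extended simultaneously beyond families with decidable equivalence. For $1\le m<n$, reindexing cannot always preserve both bounds, and formula (1) gives the exact worst-case loss. The same loss applies to any two machines that agree on their final guess, whatever hypothesis space they use.

The loss is caused by effectiveness. With an oracle for the halting problem, equivalence in an indexed family is decidable, and the original machines can be made to agree at no cost. We leave open the corresponding trade-offs for ordinal mind change bounds and for more than two kinds of data.

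## References

[1] Ambainis, A., Jain, S. and Sharma, A., *Ordinal mind change complexity of language identification*, Theoretical Computer Science **220** (1999), 323–343.

[2] Angluin, D., *Inductive inference of formal languages from positive data*, Information and Control **45** (1980), 117–135.

[3] Blum, L. and Blum, M., *Toward a mathematical theory of inductive inference*, Information and Control **28** (1975), 125–155.

[4] Case, J. and Smith, C., *Comparison of identification criteria for machine inductive inference*, Theoretical Computer Science **25** (1983), 193–220.

[5] Gold, E.M., *Language identification in the limit*, Information and Control **10** (1967), 447–474.

[6] Jain, S. and Stephan, F., *Learning in Friedberg numberings*, Proc. 18th International Conference on Algorithmic Learning Theory (2007).

[7] Lange, S., *The representation of recursive languages and its impact on the efficiency of learning*, Proc. 7th Conference on Computational Learning Theory (1994).

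[8] Lange, S. and Zeugmann, T., *Language learning with a bounded number of mind changes*, Proc. STACS 93, Lecture Notes in Computer Science **665** (1993), 682–691.

[9] Lange, S. and Zeugmann, T., *Learning recursive languages with bounded mind changes*, International Journal of Foundations of Computer Science **4** (1993), 157–178.

[10] Luo, W. and Schulte, O., *Mind change efficient learning*, Information and Computation **204** (2006), 989–1011.

[11] Moore, J.M., *An n job, one machine sequencing algorithm for minimizing the number of late jobs*, Management Science **15** (1968), 102–109.

[12] Mukouchi, Y., *Inductive inference with bounded mind changes*, RIFIS Technical Report RIFIS-TR-CS-58, Kyushu University (1992); also in Proc. 3rd Workshop on Algorithmic Learning Theory (1992).
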